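# ASYMPTOTICALLY SHARP BOUNDS ON THE EFFICIENT SET OF LINEAR MULTIPLE OBJECTIVE PROBLEMS WITH WIDE INTERVAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs with $p$ criteria and $n$ variables in which every objective coefficient ranges over an interval of radius at least $\delta$ about a center in $[-1,1]$. A point is called efficient if it is efficient for all choices of the coefficients. We show that an efficient face of any polyhedron has dimension at most $\pi\delta^{-2}\ln p$. Examples with small $\delta$ and large $p$ show that the constant $\pi$ cannot be lowered. We then treat polytopes with zero-one vertices, for fixed $\delta\in(0,1)$ and $(\ln n)^{\omega(1)}\le p\le\exp(n^{o(1)})$. Up to a factor $1+o(1)$, we determine the logarithm of the largest number of efficient extreme points, and of the largest number of points retained by Bitran's pairwise algorithm. The two logarithms differ by a factor of order $\ln n$.

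## 1. Introduction

The linear multiple objective problem with interval coefficients, introduced by Bitran [3], is

$$(P):\qquad \operatorname{Max}\{C'x : x\in F,\ C'\in\Phi\},$$

where $F\subseteq\mathbb R^n$ is a polyhedron and $\Phi$ is a set of $p$ by $n$ matrices whose entries vary independently in given intervals. A point $y$ *dominates* $x$ if some $C'\in\Phi$ makes $C'(y-x)$ nonnegative and nonzero. The points of $F$ dominated by no point of $F$ are called *efficient*. They form the set $EF$, and $EF_{ex}$ denotes the set of efficient extreme points of $F$.

Bitran showed that $EF$ is a closed union of faces of $F$ and proposed algorithms to list $EF_{ex}$. Later work speaks of necessary or highly robust efficiency [7, 13]. Hladík [11] proved that testing a given point is co-NP-complete. For zero-one problems, the perturbations that an efficient point can withstand are studied in [8]. The size of the efficient set for a single randomly perturbed matrix is studied in [4, 15], where the bounds are exponential in $p$.

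With point coefficients, many criteria can make every feasible point efficient, a situation studied by Benson [2]. For instance, $p$ criteria suffice for a simplex of dimension $p-1$. In this paper we ask how much of this survives when the intervals have a definite width.

For a matrix $C$ with entries in $[-1,1]$ and $0<\delta<1$, let $\Phi(C,\delta)$ consist of the matrices whose entries are within $\delta$ of those of $C$. We call $\Phi$ *$\delta$-wide* if it contains such a set $\Phi(C,\delta)$. Criteria may be rescaled separately, so this means that every coefficient is uncertain by a fraction $\delta$ of the scale of its criterion. Scores on a common scale with a common error are an example. The hypothesis cannot be replaced by relative errors, since these leave the simplex with $C=I_p$ entirely efficient.

For $\delta$-wide problems we obtain the following upper bounds.

| Quantity | Feasible set | Bound |
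|---|---|---|
| dimension of an efficient face | any polyhedron | $\pi\delta^{-2}\ln p$ |
| $\ln\lvert EF_{ex}\rvert$ | polytope with zero-one vertices | $(1+o(1))\ln p\,\ln n/\Gamma_1(\delta)$ |
| $\ln\lvert S\rvert$, where no point of $S$ dominates another | $S\subseteq\{0,1\}^n$ | $(1+o(1))\ln p\,\ln^2 n/(4\Gamma_2(\delta))$ |

The functions $\Gamma_1$ and $\Gamma_2$ are defined in section 2. The constant in the first row is attained in the limit $p\to\infty$ followed by $\delta\to0$. In the other rows $\delta$ is fixed and $n\to\infty$. Both bounds are attained, for every $\delta\in(0,1)$, provided that

$$\ln p/\ln\ln n\to\infty\quad\text{and}\quad\ln\ln p/\ln n\to0. \tag{1.1}$$

The third row governs the zero-one version of $(P)$, which [3] proposes for further research. It also governs the output of the algorithm for nonnegative criteria in section 3 of [3]. That algorithm is not exact, and the last two rows measure how far it can err.

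Upper bounds of these orders of magnitude can be obtained from classical tools: Euclidean sections of normed spaces [10] for the dimension, and Maurey's sampling method (see [5]) for the counts. Our contribution is the exact constants and the examples that attain them, which we have not found in the literature. The upper bound for faces is a standard Gaussian argument based on Lewis's lemma [12]. The counting arguments use the idea of conditioning to reduce an entropy potential, as in [1, 14].

Section 2 collects preliminary facts. Faces are treated in section 3, extreme points in section 4, and pairwise comparisons in section 5. Section 6 lists open questions.

The $i$th row of $C$ is $C_i$, and $|\cdot|$ applied to a vector is the Euclidean norm. Entropy, mutual information and relative entropy are written $H$, $I$ and $D$, with natural logarithms. Their standard properties are in [6]. We write $D(b\|a)$ for the relative entropy between Bernoulli laws with means $b$ and $a$.

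## 2. Preliminary Properties

Shrinking $\Phi$ can only remove dominations, so from now on $\Phi=\Phi(C,\delta)$. Our starting point is the following familiar criterion (compare Proposition 2.2 of [3]).

**Proposition 2.1:** If $y$ does not dominate $x$, then

$$\max_i C_i(x-y)\ge\delta\|x-y\|_1. \tag{2.1}$$

If (2.1) holds strictly, then $y$ does not dominate $x$.

Proof: The matrix with entries $c_{ij}+\delta\operatorname{sign}(y_j-x_j)$ maximizes all components of $C'(y-x)$ over $C'\in\Phi$. The $i$th maximum is $\delta\|x-y\|_1-C_i(x-y)$. ∎

Our examples use random criteria. The next estimate is the usual change of measure.

**Proposition 2.2:** Let $U$ and $Q$ be probability laws on a finite set, with $U$ positive, and let $\Lambda=\ln(Q/U)$. Suppose that $f\le1$ and $\mathbb E_Qf\ge\alpha+\varepsilon$, where $\alpha\ge0$ and $\varepsilon>0$. Then

$$U(f>\alpha)\ge\frac\varepsilon2\exp\Big(-D(Q\|U)-\sqrt{2\operatorname{Var}_Q(\Lambda)/\varepsilon}\Big).$$

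Proof: Since $\mathbb E_Qf\le\alpha+Q(f>\alpha)$, we have $Q(f>\alpha)\ge\varepsilon$. By Chebyshev's inequality, $\Lambda$ exceeds $D(Q\|U)+\sqrt{2\operatorname{Var}_Q(\Lambda)/\varepsilon}$ with $Q$-probability at most $\varepsilon/2$. Sum $U=e^{-\Lambda}Q$ over the rest of the event $f>\alpha$. ∎

For a random point $X\in\{0,1\}^n$ we write

$$\theta_j=\mathbb EX_j,\qquad v_j=\theta_j(1-\theta_j),\qquad V=\sum_jv_j.$$

An independent copy $Y$ of $X$ satisfies $\mathbb E\|X-Y\|_1=2V$.

**Proposition 2.3:** $\sum_jH(X_j)\le V\ln(e^2n/V)$, where the right side is $0$ if $V=0$.

Proof: If $v_j>0$, then

$$\frac{H(X_j)}{v_j}=\ln\frac1{v_j}+\frac{\theta_j}{1-\theta_j}\ln\frac1{\theta_j}+\frac{1-\theta_j}{\theta_j}\ln\frac1{1-\theta_j}\le\ln\frac1{v_j}+2.$$

Now use the concavity of $v\ln(e^2/v)$. ∎

The constants in sections 4 and 5 are

$$\Gamma_1(\delta)=\inf\{D(b\|a):a,b\in[0,1],\ b-a\ge\delta\},$$

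$$\Gamma_2(\delta)=\max_{\beta\ge0}\Big\{\beta\delta-\int_0^\beta\frac{\ln\cosh u}{u}\,du\Big\}.$$

The maximum is attained at the unique $\beta>0$ with $\ln\cosh\beta=\beta\delta$. Both functions are positive, nondecreasing, convex and finite on $(0,1)$, hence continuous. As $\delta\to0$, $\Gamma_1(\delta)\sim2\delta^2$ and $\Gamma_2(\delta)\sim\delta^2$.

The function $\Gamma_1$ gives the sharp form of Pinsker's inequality [9]. By data processing, two laws at total variation distance $d$ have relative entropy at least $\Gamma_1(d)\ge2d^2$.

## 3. Efficient Faces

**Proposition 3.1:** For any polyhedron $F$ and any $\delta$-wide $\Phi$, every face contained in $EF$ has dimension at most $\pi\delta^{-2}\ln p$.

Proof: Let $E$ be the direction space of the face, of dimension $k\ge1$. Every $v\in E$ is a nonnegative multiple of a difference of two points of the face. Hence (2.1) gives

$$\max_iC_iv\ge\delta\|v\|_1\qquad(v\in E). \tag{3.1}$$

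Following Lewis [12], consider the linear maps $T:\mathbb R^k\to E$ whose rows $t_j$ satisfy $\sum_j|t_j|=k$. Choose one whose determinant, in a fixed basis of $E$, has largest absolute value. For any $k$ by $k$ matrix $G$, compare $T$ with the normalized multiple of $T(I_k+\varepsilon G)$ and differentiate at $\varepsilon=0$. This gives $\operatorname{tr}G=\sum_jt_jGt_j^\top/|t_j|$, with zero rows omitted. Thus $\sum_jt_j^\top t_j/|t_j|=I_k$.

For every unit vector $z$ it follows that

$$C_iTz\le\sum_j|t_jz|\le\Big(\sum_j|t_j|\Big)^{1/2}\Big(\sum_j\frac{(t_jz)^2}{|t_j|}\Big)^{1/2}=\sqrt k.$$

Let $g$ be a standard Gaussian vector in $\mathbb R^k$. The $p$ centered Gaussian variables $C_iTg$ have variance at most $k$, so their expected maximum is at most $\sqrt{2k\ln p}$. Also $\mathbb E\|Tg\|_1=k\sqrt{2/\pi}$. By (3.1), $\delta k\sqrt{2/\pi}\le\sqrt{2k\ln p}$. ∎

One might expect the constant to be $2$. Indeed, suppose $E$ is a coordinate subspace and apply (3.1) to a random sign vector in $E$. Hoeffding's inequality gives $1\le pe^{-\delta^2k/2}$, that is, $k\le2\delta^{-2}\ln p$. Faces in other directions can be larger.

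**Proposition 3.2:** Let $\pi'<\pi$. For every sufficiently small $\delta>0$ and every $p\ge p_0(\delta,\pi')$, there are a polytope $F$ of dimension at least $\pi'\delta^{-2}\ln p$ and a matrix $C$ with $p$ rows and entries $\pm1$ such that $EF=F$ for $\Phi(C,\delta)$.

Proof: Fix $\eta\in(0,1)$ with $\pi(1+\eta)^{-6}>\pi'$, and put

$$m=\lceil\delta^{-3/2}\rceil,\qquad\gamma=(1+\eta)^5\delta^2m/\pi.$$

We use two properties of this choice of $m$: as $\delta\to0$, both $\delta^2m\to0$ and $\delta\ln(2m)=o(\delta^2m)$.

For $z\in\mathbb R^m$ let $\rho(z)$ be the average of $|\langle s,z\rangle|$ over $s\in\{\pm1\}^m$. Then $\rho(z)\le|z|$. There is $\tau>0$, depending only on $\eta$, such that

$$|z|=1,\ \|z\|_\infty\le\tau\quad\Longrightarrow\quad\rho(z)\le(1+\eta)\sqrt{2/\pi}. \tag{3.2}$$

This follows from Lindeberg's central limit theorem, since the second moments of $\langle s,z\rangle$ equal one.

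*Step 1: One block.* Let $U$ be the uniform law on the pairs $(\sigma,j)\in\{\pm1\}\times\{1,\dots,m\}$. We claim that, if $\delta$ is small, each $z\in\mathbb R^m$ admits a law $Q_z$ with

$$\mathbb E_{Q_z}[\sigma z_j]\ge(1+\eta)\delta\rho(z),\qquad D(Q_z\|U)\le\gamma. \tag{3.3}$$

We may assume $|z|=1$.

Suppose first that $\|z\|_\infty>\tau$. Let $\alpha=(1+\eta)\delta/\tau$, which is less than one for small $\delta$. Mix $U$, with weight $1-\alpha$, and the point mass at a pair maximizing $\sigma z_j$, with weight $\alpha$. The mean is at least $(1+\eta)\delta$. By convexity the relative entropy is at most $\alpha\ln(2m)$, which is at most $\gamma$ for small $\delta$.

Suppose now that $\|z\|_\infty\le\tau$. Put

$$d=(1+\eta)^2\delta\sqrt{2/\pi},\qquad t_0=4dm,\qquad\psi(t)=\ln\Big(\frac1m\sum_j\cosh(tz_j)\Big).$$

For small $\delta$ we have $t_0^2/(2m)=8d^2m\le\eta$. Since $\cosh u\ge1+u^2/2$,

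$$\psi(t)\ge\ln\Big(1+\frac{t^2}{2m}\Big)\ge\frac{t^2}{2m(1+\eta)}\qquad(0\le t\le t_0).$$

In particular $\psi(t_0)\ge dt_0$. As $\psi$ is convex and $\psi(0)=\psi'(0)=0$, some $t\in[0,t_0]$ has $\psi'(t)=d$. The law proportional to $e^{t\sigma z_j}$ has mean $d$, which suffices by (3.2). Its relative entropy is

$$td-\psi(t)\le(1+\eta)d^2m/2=\gamma.$$

This proves the claim. From now on $\delta$ is fixed and $p\to\infty$.

*Step 2: The polytope.* Put $B=\lfloor\ln p/((1+\eta)\gamma)\rfloor$ and $k=mB$. For large $p$ we have $k\ge\pi'\delta^{-2}\ln p$.

Index the variables by pairs $(b,s)$ with $1\le b\le B$ and $s\in\{\pm1\}^m$. Let $E$ be the $k$-dimensional space of vectors

$$v_{b,s}=2^{-m}\langle s,z^b\rangle,\qquad z^1,\dots,z^B\in\mathbb R^m.$$

Then $\|v\|_1=\sum_b\rho(z^b)$. Let $F=\{x\ge0:x-\mathbf 1\in E\}$. The coordinates of every $v\in E$ sum to zero, so $F$ is a polytope, and its dimension is $k$.

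*Step 3: The criteria.* Draw $(\sigma_b,j_b)$ from $U$ independently for each $b$, and define a row $c$ by $c_{b,s}=\sigma_bs_{j_b}$. Then $cv=\sum_b\sigma_bz^b_{j_b}$.

Fix $v\in E$ with $\|v\|_1=1$, and let $\varepsilon=\eta\delta/2$. Under the product of the laws $Q_{z^b}$, (3.3) shows that $cv$ has mean at least $\delta+2\varepsilon$ and that the relative entropy is at most $B\gamma$. Each block has a likelihood ratio $r\le2m$, and $r\ln^2r\le1$ for $r\le1$. Hence the logarithm of the total likelihood ratio has variance at most $B(1+\ln^2(2m))$. By Proposition 2.2, uniformly in $v$,

$$\mathbb P(cv>\delta+\varepsilon)\ge e^{-B\gamma-O(\sqrt B)}\ge p^{-1/(1+\eta)-o(1)}.$$

Draw the $p$ rows of $C$ independently in this way. The unit sphere of $(E,\|\cdot\|_1)$ has an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points, and $k=O(\ln p)$. The probability that some net point $v$ has $C_iv\le\delta+\varepsilon$ for all $i$ is therefore at most

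$$(3/\varepsilon)^k\exp\big(-p^{\eta/(1+\eta)-o(1)}\big)<1.$$

Fix a matrix for which this does not happen. Its entries are $\pm1$, so $\max_iC_iv>\delta$ on the whole sphere. By Proposition 2.1, no point of $F$ dominates another. ∎

## 4. Efficient Extreme Points

In this section all extreme points of $F$ lie in $\{0,1\}^n$, as in assignment and unit capacity flow problems.

**Proposition 4.1:** If $F$ is a polytope with zero-one vertices and $\Phi$ is $\delta$-wide, then

a) $|EF_{ex}|\le(30n)^{\ln p/(2\delta^2)}$, and

b) $\ln|EF_{ex}|\le(1+o(1))\ln p\,\ln n/\Gamma_1(\delta)$ for fixed $\delta$ as $n\to\infty$, uniformly in $p$.

Proof: For $x\in EF_{ex}$, the function $y\mapsto\|x-y\|_1$ is affine on $F\subseteq[0,1]^n$. By (2.1) and the minimax theorem, there is a probability vector $\lambda^x$ with

$$\lambda^xC(x-y)\ge\delta\|x-y\|_1\qquad(y\in F). \tag{4.1}$$

For a nonempty $S\subseteq EF_{ex}$, let $X$ be uniform on $S$. Given $X=x$, draw a row index $Z$ from $\lambda^x$. Suppose $\kappa$ is such that, whenever $|S|\ge2$, some $j$ with $v_j>0$ satisfies

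$$H(X_j)\le\kappa\,I(X_j;Z). \tag{4.2}$$

Then $\ln|S|\le\kappa H(Z)$ for all $S$. Indeed, split $S$ according to $X_j$ and use induction on $|S|$:

$$\ln|S|=H(X_j)+H(X\mid X_j)\le\kappa I(X_j;Z)+\kappa H(Z\mid X_j)=\kappa H(Z).$$

Since $H(Z)\le\ln p$, it remains to find $\kappa$.

Let $|S|\ge2$, and let $Y$ be a copy of $X$ independent of $(X,Z)$. Then $2V\ge\mathbb P(X\ne Y)$, so $V\ge1/4$. For $v_j>0$, let $d_j$ be the total variation distance between the laws of $Z$ given $X_j=1$ and given $X_j=0$. We have

$$\mathbb E[c_{Zj}(X_j-Y_j)]=v_j\big(\mathbb E[c_{Zj}\mid X_j=1]-\mathbb E[c_{Zj}\mid X_j=0]\big)\le2v_jd_j.$$

Averaging (4.1) therefore gives

$$\sum_jv_jd_j\ge\delta V. \tag{4.3}$$

The two conditional laws are at distances $(1-\theta_j)d_j$ and $\theta_jd_j$ from the law of $Z$. Hence

$$I(X_j;Z)\ge\theta_j\Gamma_1((1-\theta_j)d_j)+(1-\theta_j)\Gamma_1(\theta_jd_j)\ge2v_jd_j^2. \tag{4.4}$$

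a) By (4.3), (4.4) and the Cauchy–Schwarz inequality, $\sum_jI(X_j;Z)\ge2\delta^2V$. By Proposition 2.3, $\sum_jH(X_j)\le V\ln(4e^2n)\le V\ln(30n)$. Thus (4.2) holds with $\kappa=\ln(30n)/(2\delta^2)$.

b) Fix $0<\varepsilon<\delta/4$. The indices with $v_j<\varepsilon/n$ contribute at most $\varepsilon\le4\varepsilon V$ to (4.3). So some $j$ has $v_j\ge\varepsilon/n$ and $d_j\ge\delta-4\varepsilon$. Let $\vartheta=\min(\theta_j,1-\theta_j)\ge\varepsilon/n$. Then

$$H(X_j)\le\vartheta\ln(e/\vartheta),\qquad I(X_j;Z)\ge\vartheta\,\Gamma_1\big((1-\vartheta)(\delta-4\varepsilon)\big).$$

Distinguishing $\vartheta\le\varepsilon$ from $\vartheta>\varepsilon$, we obtain (4.2) with

$$\kappa=\max\Big\{\frac{\ln(en/\varepsilon)}{\Gamma_1((1-\varepsilon)(\delta-4\varepsilon))},\ \frac{\ln(e/\varepsilon)}{\Gamma_1((\delta-4\varepsilon)/2)}\Big\}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

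**Proposition 4.2:** Fix $\delta\in(0,1)$ and assume (1.1). There are $\delta$-wide problems over polytopes with zero-one vertices such that

$$\ln|EF_{ex}|\ge(1-o(1))\ln p\,\ln n/\Gamma_1(\delta).$$

Proof: Fix $\eta\in(0,1)$. By continuity we may choose $0<a<b<1$ with $\varepsilon=b-a-\delta>0$ and $D(b\|a)\le(1+\eta)\Gamma_1(\delta)$. Put

$$k=\lfloor(1-\eta)\ln p/D(b\|a)\rfloor,\qquad q=\lfloor n/k\rfloor.$$

Let $F$ have $k$ groups of $q$ nonnegative variables, each group summing to one, with any remaining variables fixed at zero. It has $q^k$ vertices. Let the entries of $C$ be independent, equal to $1$ with probability $a$ and to $-1$ otherwise.

Fix a vertex $x$. Call a row *good* if exactly $\lceil bk\rceil$ of its $k$ entries on the support of $x$ equal $1$. This has probability at least

$$(k+1)^{-1}e^{-kD(\lceil bk\rceil/k\,\|\,a)}=p^{-1+\eta-o(1)}.$$

By Chernoff's bound, for large $n$ there are at least $p^{\eta/2}$ good rows, except with probability $\exp(-p^{\eta/2})$.

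Given which rows are good, these rows are independent. Their entries have mean at least $2b-1$ on the support of $x$, and mean $2a-1$ elsewhere. Let $u$ be their average. By Hoeffding's inequality, every component of $u$ differs from its mean by less than $\varepsilon$, except with probability $2n\exp(-\varepsilon^2p^{\eta/2}/2)$.

In that event each component of $u$ on the support of $x$ exceeds each component off it by more than $2\delta$. For $y\in F\setminus\{x\}$ we obtain

$$u(x-y)>2\delta\sum_{j:\,x_j=0}y_j=\delta\|x-y\|_1,$$

so $x$ is efficient by Proposition 2.1.

By (1.1), $k\ln n=p^{o(1)}$. A union bound thus gives a matrix for which all $q^k$ vertices are efficient. Also by (1.1), $\ln q\sim\ln n$. Let $\eta\to0$. ∎

## 5. Pairwise Comparisons and Zero-One Problems

For nonnegative criteria, the algorithm in section 3 of [3] first lists the extreme points that are efficient for the identity matrix. It then discards each one that is dominated by another member of the list.

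The points that remain need not be efficient, because the dominating point in Proposition 3.2 of [3] need not be extreme. For example, take the unit simplex in $\mathbb R^3$ and the matrix with columns $(3,0)$, $(0,3)$, $(1,1)$. The third vertex is retained, although the midpoint of the other two dominates it.

What the algorithm does guarantee is that no point of its output dominates another. The same is true of the efficient set when $F$ is replaced by any subset of $\{0,1\}^n$. We now determine how large such a set can be.

**Proposition 5.1:** Let $\Phi$ be $\delta$-wide, and suppose no point of $S\subseteq\{0,1\}^n$ dominates another. For fixed $\delta$, as $n\to\infty$ and uniformly in $p$,

$$\ln|S|\le(1+o(1))\frac{\ln p\,\ln^2n}{4\Gamma_2(\delta)}.$$

Proof: If $p=1$, then (2.1) gives $|S|\le1$, so let $p\ge2$. Let $\beta$ attain $\Gamma_2(\delta)$. Fix $R\ge\max(1,8\beta)$ so large that $\gamma=2\Gamma_2(\delta)-23\beta^2/R$ is positive, and put $\kappa=\ln p/\gamma$.

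We will choose a law on $S$ that maximizes entropy minus a potential, and show that it has $V<R$.

*Step 1: The potential.* For real $\tau$, $u\ge0$ and $\theta\in[0,1]^n$ define

$$\varphi_\tau(u)=\frac1R\int_\tau^{\tau+R}\min(u,e^{-\sigma})\,d\sigma,\qquad A_\tau(\theta)=\sum_j\varphi_\tau\big(\theta_j(1-\theta_j)\big),$$

$$\Psi(\theta)=\int_{-2R}^\infty\ln(1+A_\tau(\theta))\,d\tau.$$

The function $\varphi_\tau$ is concave, nondecreasing and at most $\min(u,e^{-\tau})$. Thus $A_\tau\le n\min(1,e^{-\tau})$. It follows that $\Psi$ is continuous and

$$0\le\Psi\le\tfrac12\ln^2n+2R\ln(1+n)+2. \tag{5.1}$$

Let $X$ have a law on $S$ that maximizes $H(X)-\kappa\Psi(\mathbb EX)$. From now on $\theta$, $v_j$ and $V$ refer to this law, and $A_\tau=A_\tau(\theta)$. Complementing a variable and negating its column changes neither (2.1) nor the potential, so we assume $\theta_j\le1/2$. Variables with $\theta_j=0$ contribute nothing below and are omitted.

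Let $Y$ be an independent copy of $X$, and let $Z$ be the first index attaining the maximum in (2.1) for the pair $(X,Y)$. Put $\xi=\mathbb E[X\mid Z]$ and $\zeta=\mathbb E[Y\mid Z]$. Comparing the law of $X$ with its conditional laws given $Z$, maximality yields

$$\kappa\big(\Psi(\theta)-\mathbb E\Psi(\xi)\big)\le I(X;Z),$$

and similarly for $Y$. By independence, $I(X;Z)+I(Y;Z)\le I(X,Y;Z)\le\ln p$. Hence

$$G:=2\Psi(\theta)-\mathbb E\Psi(\xi)-\mathbb E\Psi(\zeta)\le\gamma. \tag{5.2}$$

In Steps 2 and 3 we assume $V\ge R$ and contradict (5.2).

*Step 2: The contribution of one variable.* Let

$$g_j=\mathbb E[c_{Zj}(X_j-Y_j)]=\mathbb E[c_{Zj}(\xi_j-\zeta_j)].$$

Then $|g_j|\le2v_j$, and (2.1) gives $\sum_jg_j\ge2\delta V$. By concavity,

$$\Delta_{j\tau}:=2\varphi_\tau(v_j)-\mathbb E\varphi_\tau\big(\xi_j(1-\xi_j)\big)-\mathbb E\varphi_\tau\big(\zeta_j(1-\zeta_j)\big)\ge0.$$

The concavity of the logarithm gives

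$$G\ge\sum_j\int_{-2R}^\infty\frac{\Delta_{j\tau}}{1+A_\tau}\,d\tau. \tag{5.3}$$

We bound the $j$th integral from below on two disjoint ranges of $\tau$.

For $-2R\le\tau\le-R$, the function $\varphi_\tau$ is the identity on $[0,1]$. Here $1+A_\tau=1+V\le2V$ and $\Delta_{j\tau}=\operatorname{Var}\xi_j+\operatorname{Var}\zeta_j$. Since $|g_j|$ is at most the sum of the standard deviations of $\xi_j$ and $\zeta_j$, we have $\Delta_{j\tau}\ge g_j^2/2$. This range contributes at least $Rg_j^2/(4V)$.

Next let $s_j=\ln(1/v_j)>0$ and $s_j-R+4\beta\le\tau\le s_j-4\beta$. On the interval $[e^{-\tau-R},e^{-\tau}]$, the function $\varphi_\tau(u)$ equals $(u-u\ln u-\tau u)/R$ plus a constant. This interval contains $v_je^t$ whenever $|t|\le4\beta$. The tangent to $\varphi_\tau$ at $v_je^t$ therefore gives, for all $u\ge0$,

$$\varphi_\tau(u)\le\varphi_\tau(v_j)+\varphi_\tau'(v_j)(u-v_j)-\frac{tu-v_j(e^t-1)}{R}. \tag{5.4}$$

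Let $0\le b\le2\beta$. Apply (5.4) with

$$u=v_j+(1-2\theta_j)(\xi_j-\theta_j),\qquad t=bc_{Zj}-\ln\cosh b.$$

Here $u\ge\xi_j(1-\xi_j)$, $\mathbb Eu=v_j$ and $|t|\le4\beta$. Apply (5.4) again with $\zeta_j$ in place of $\xi_j$ and with $t'=-bc_{Zj}-\ln\cosh b$. Note that $e^t+e^{t'}=2\cosh(bc_{Zj})/\cosh b\le2$. Adding the two inequalities and taking expectations, we get

$$R\,\Delta_{j\tau}\ge b(1-2\theta_j)g_j-2v_j\ln\cosh b.$$

Choose $b=\beta a_\tau$, where $a_\tau=(1+A_\tau)/V\le2$, and write $\chi(a)=\ln\cosh(\beta a)/a\ge0$. The second range has length $R-8\beta$. Altogether, $V$ times the $j$th integral in (5.3) is at least

$$\Big(1-\frac{8\beta}R\Big)\beta(1-2\theta_j)g_j+\frac{Rg_j^2}4-\frac{2v_j}R\int_{s_j-R}^{s_j}\chi(a_\tau)\,d\tau.$$

Now use $|g_j|\le2v_j$ and

$$\frac{Rg_j^2}4-2\beta\theta_jg_j\ge-\frac{4\beta^2\theta_j^2}R\ge-\frac{4\beta^2v_j}R.$$

They show that the first two terms total at least $\beta g_j-20\beta^2v_j/R$.

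*Step 3: Summation.* Let $T$ be the random variable obtained by choosing $j$ with probability $v_j/V$ and then a uniform point of $[s_j-R,s_j]$. Step 2 gives

$$G\ge2\beta\delta-20\beta^2/R-2\,\mathbb E\chi(a_T).$$

The density of $T$ is at most $1/R$. From the definition of $A_\tau$,

$$A_\tau/V=\mathbb E\min(1,e^{T-\tau})\le\mathbb P(T>\tau)+1/R.$$

As $V\ge R$, it follows that $a_\tau\le\mathbb P(T>\tau)+2/R$. The function $\tau\mapsto\mathbb P(T>\tau)$, evaluated at $T$, is uniform on $[0,1]$. Moreover $\chi(a)=\beta\int_0^1\tanh(\beta as)\,ds$ is increasing, with Lipschitz constant $\beta^2/2$. Consequently

$$\mathbb E\chi(a_T)\le\int_0^1\chi(a)\,da+\frac{\beta^2}R=\int_0^\beta\frac{\ln\cosh u}u\,du+\frac{\beta^2}R.$$

Thus $G\ge2\Gamma_2(\delta)-22\beta^2/R>\gamma$, contradicting (5.2).

*Step 4: Conclusion.* We have shown that $V<R$. Proposition 2.3 then gives $H(X)\le R\ln(e^2n)+1$. Compare the maximizing law with the uniform law on $S$, and use (5.1):

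$$\ln|S|\le R\ln(e^2n)+1+\frac{\ln p}\gamma\Big(\tfrac12\ln^2n+2R\ln(1+n)+2\Big).$$

Let $n\to\infty$ and then $R\to\infty$. ∎

The matching example has decisions on a geometric range of scales.

**Proposition 5.2:** Fix $\delta\in(0,1)$ and assume (1.1). There are a polytope $F$ with vertex set $S\subseteq\{0,1\}^n$ and a matrix $C$ with entries $\pm1$ such that no point of $S$ dominates another for $\Phi(C,\delta)$, and

$$\ln|S|\ge(1-o(1))\frac{\ln p\,\ln^2n}{4\Gamma_2(\delta)}.$$

Moreover, $\sum_jx_j$ is constant on $F$.

Proof: Fix $\eta\in(0,1)$ and $\delta_1\in(\delta,1)$, and let $\beta$ attain $\Gamma_2(\delta_1)$. Put

$$k=\Big\lfloor\frac{(1-\eta)\ln p}{2\Gamma_2(\delta_1)}\Big\rfloor,\qquad n'=\frac n{k\ln n},\qquad r=\lfloor k\ln n'\rfloor.$$

For $1\le t\le r$ define

$$w_t=1+\Big\lfloor\frac{w_1+\dots+w_{t-1}}k\Big\rfloor,\qquad q_t=\lfloor n'e^{-t/k}\rfloor\ge1.$$

The quantity $k+w_1+\dots+w_t$ grows by a factor of at most $1+1/k$ at each step. Hence $w_t\le e^{t/k}$, and $\sum_tq_tw_t\le rn'\le n$.

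Group $t$ consists of $q_t$ blocks, each with $w_t$ variables. Define $F$ by requiring that the variables of each block share a nonnegative value and that these values sum to one in each group. Any remaining variables are fixed at zero. A vertex selects one block in every group, and $\sum_jx_j=\sum_tw_t$ on $F$. Since $\ln n'\sim\ln n$ by (1.1),

$$\ln|S|=\sum_t\ln q_t=(1+o(1))\,\tfrac12k\ln^2n.$$

Let a random row $c$ be constant on each block, with independent fair signs as its values. Fix distinct $x,y\in S$. Let $J$ be the set of groups in which they differ, and let $W=\sum_{t\in J}w_t$. Then

$$f:=\frac{c(x-y)}{\|x-y\|_1}=\sum_{t\in J}\frac{w_t}W\cdot\frac{\sigma_t+\sigma_t'}2,$$

where the $\sigma_t,\sigma'_t$ are independent fair signs.

For $t\in J$ put $a_t=W^{-1}\sum_{s\in J,\,s\le t}w_s$. Let $Q$ make the signs independent, with $\sigma_t$ and $\sigma'_t$ having mean $\tanh(\beta a_t)$. Then $\mathbb E_Qf$ is an upper Riemann sum, so

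$$\mathbb E_Qf\ge\int_0^1\tanh(\beta a)\,da=\frac{\ln\cosh\beta}\beta=\delta_1.$$

If $s<t$ are consecutive elements of $J$, the definition of $w_t$ gives $a_s\le kw_t/W=k(a_t-a_s)$. So $a_s\le e^{-1/(k+1)}a_t$. Listed in decreasing order, the numbers $a_t$ are therefore bounded by $e^{-i/(k+1)}$, $i=0,1,\dots$

A sign with mean $\tanh u$ has relative entropy $K(u)=u\tanh u-\ln\cosh u$ with respect to a fair sign. This function increases for $u\ge0$, and $\int_0^\beta K(u)\,du/u=\Gamma_2(\delta_1)$. With $U$ the law of fair signs, it follows that

$$D(Q\|U)\le2\sum_{i\ge0}K\big(\beta e^{-i/(k+1)}\big)\le2K(\beta)+2(k+1)\Gamma_2(\delta_1).$$

The logarithm of the likelihood ratio has variance at most $2\beta^2\sum_{t\in J}a_t^2=O(k)$. By Proposition 2.2, uniformly in $x$ and $y$,

$$\mathbb P(f>\delta)\ge p^{-1+\eta-o(1)}.$$

Draw $p$ rows independently. The probability that (2.1) fails to hold strictly for some ordered pair of distinct vertices is at most $|S|^2\exp(-p^{\eta-o(1)})$. This tends to zero, because $\ln|S|=p^{o(1)}$ by (1.1). Apply Proposition 2.1, and let $\eta\to0$ and $\delta_1\to\delta$. ∎

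**Corollary 5.3:** Fix $\delta\in(0,1)$ and assume (1.1). There are problems $(P)$ over polytopes with zero-one vertices, with coefficient intervals of radius $\delta$ centered at $1$ or $3$, on which the algorithm in section 3 of [3] returns

$$\exp\Big((1+o(1))\frac{\ln p\,\ln^2n}{4\Gamma_2(\delta)}\Big)$$

points, of which at most $(30n)^{\ln p/(2\delta^2)}$ are efficient.

Proof: Add $2$ to every coefficient in Proposition 5.2. Since $\sum_jx_j$ is constant on $F$, dominance is unchanged and every vertex is efficient for the identity matrix. The algorithm thus lists all vertices and discards none. Propositions 5.1 and 4.1a), applied to the original coefficients, give the upper bounds. ∎

## 6. Conclusions and Topics for Further Research

For $\delta$-wide intervals, an efficient face of dimension $k$ requires at least $\exp(\delta^2k/\pi)$ criteria, and the constant in this exponent cannot be improved. On polytopes with zero-one vertices, we have found the exact exponents, in the range (1.1), for the number of efficient extreme points and for the number of points that survive pairwise comparison. With $p=n$ and fixed $\delta$, pairwise comparison can return $\exp(\Theta(\ln^3n))$ points when at most $\exp(O(\ln^2n))$ are efficient.

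These results describe problems with many criteria. Two questions remain open. The first is the largest dimension of an efficient face, divided by $\ln p$, when $\delta$ is fixed and $p\to\infty$. We have determined it only asymptotically as $\delta\to0$. The second is the behavior of the two counts when $p$ is at most a fixed power of $\ln n$. Our upper bounds hold there, but our examples do not cover that range.
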